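# Tight Bounds on Cut Families for Fuel-Constrained Unit Commitment

Claude

*Autonomous unpublished manuscript*

A fuel limit links all periods of a generator's schedule. Pan et al. (2022) derive three families of cuts for the resulting polytope and suggest two ways to strengthen them. We determine how far such strengthening can go in the original variables. Fix any generator with integer data in their model, and let the number of periods $T$ grow. Consider linear profits with per-period coefficients bounded by one and start-up cost at most $T$. For the worst integer fuel limit and all sufficiently small $\varepsilon$, the smallest price-independent cut family that guarantees an additive gap of at most $\varepsilon T$ has $\exp(\Theta(T\log\min\{T,1/\varepsilon\}))$ members. The lower bound holds even if three infinite classes of cuts are supplied for free. These classes contain every cut in the generation variables alone and every cut with a bounded number of generation variables. We also show that one cardinality constraint can raise the number of facets of the minimum-up/-down polytope from $O(T)$ to $2^{\Theta(T\log T)}$.

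*Key words:* Unit commitment; fuel supply constraint; cutting planes; facets; lower bounds

## 1. Introduction

A gas-fired generator may receive less fuel than it could profitably burn. Its owner must then choose when to run the unit and how to divide the fuel among the online periods. Emission caps and reservoir limits lead to the same decision. The model is a unit commitment (UC) problem with one additional constraint on total output, which has long been handled by Lagrangian relaxation (Cohen & Wan 1987).

Without that constraint, the single-generator polytope has been studied extensively. Lee et al. (2004) and Rajan & Takriti (2005) describe the convex hull of the minimum-up/-down time requirements, the latter with $O(T)$ inequalities. Damcı-Kurt et al. (2016) and Tian et al. (2026) derive facets that account for ramping, and Guan et al. (2018) give extended formulations.

Pan et al. (2022) begin the polyhedral study of the fuel-constrained self-scheduling UC (FSUC) problem. Their *semi-continuous inequalities* complete the description of the relaxation that keeps only the generation bounds and the fuel limit. Their *look forward* and *look backward inequalities* bound one generation variable by commitment variables. Each family has $2^{O(T)}$ members. They suggest adding further constraints to the semi-continuous relaxation, and deriving inequalities with several generation variables. In this paper, we establish the limits of both directions and of any other cut family in the original variables.

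The closest lower bounds concern other polytopes. Dey et al. (2015) study the weakness of sparse cuts, and Faenza & Sanità (2015) rule out polynomial-size approximation schemes for knapsack polytopes in the original space. Bárány & Pór (2001) prove by a random construction that 0/1 polytopes can have superexponentially many facets, and Friedland (2026) sharpens that approach. Castillo & Ferroni (2026) construct $n$-dimensional 0/1 polytopes with at least $(n-\lceil 2\log_2 n\rceil-1)!$ facets.

Our inequalities share an idea with the last construction: a permutation-weighted sum of binary variables is at least a quadratic function of their number. Castillo and Ferroni encode that function in auxiliary coordinates chosen for the purpose. In the FSUC problem, the feasible set is prescribed, the physical data are constants, and every fuel coefficient equals one. We show that three online intervals of variable length produce the quadratic function within a linear number of periods. We also show that the resulting inequalities are hard to approximate.

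For a fixed generator with integer data, our contributions are as follows.

1. We prove that guaranteeing a gap of $\varepsilon T$ takes $\exp(\Theta(T\log\min\{T,1/\varepsilon\}))$ cuts for the worst integer fuel limit. Here $\varepsilon$ is sufficiently small, per-period profit coefficients are bounded by one, and the start-up cost is at most $T$.
2. We prove the lower bound in the presence of all fuel-free cuts, all cuts without start-up variables, and all cuts with at most $\delta T$ generation variables, for a constant $\delta>0$.
3. We show that the FSUC polytope and its projection onto the binary variables have $2^{\Theta(T\log T)}$ facets for the worst integer fuel limit. The same holds for the projection onto the generation variables under the slow-ramping conditions of Proposition 3.

These results are asymptotic, and their constants give no information for $T=24$. They do not bound separation time or the size of extended formulations.

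Section 2 presents the model. Section 3 counts facets, and Section 4 bounds the strength of cut families. Section 5 concludes. All proofs are in Appendix A.

## 2. The Model

A *generator* consists of minimum-up and minimum-down times $L$ and $\ell$, generation bounds $\underline C<\overline C$, a ramp limit $V$, and a start-up/shut-down ramp limit $\overline V$. As in Pan et al. (2022), we assume $V\le\overline V$ and $\underline C<\overline V<\underline C+V$. All six parameters are positive integers; rational power data can be scaled to this form. All constants, including those in asymptotic notation, may depend on the generator.

Write $[a,b]_{\mathbb Z}$ for the integers from $a$ to $b$, and $a^+=\max\{a,0\}$. Let $T>\max\{L,\ell\}$, and let $Q>0$ be the fuel limit. The variables $x_t$, $y_t$, and $u_t$ denote generation, online status, and start-up. The set $\mathcal D$ studied by Pan et al. consists of all $(x,y,u)\in\mathbb R^T\times\{0,1\}^T\times\{0,1\}^{T-1}$ satisfying

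$$\sum_{i=t-L+1}^{t}u_i\le y_t,\quad t\in[L+1,T]_{\mathbb Z},\tag{1a}$$

$$\sum_{i=t-\ell+1}^{t}u_i\le 1-y_{t-\ell},\quad t\in[\ell+1,T]_{\mathbb Z},\tag{1b}$$

$$y_t-y_{t-1}\le u_t,\quad t\in[2,T]_{\mathbb Z},\tag{1c}$$

$$\underline Cy_t\le x_t\le\overline Cy_t,\quad t\in[1,T]_{\mathbb Z},\tag{1d}$$

$$x_t-x_s\le Vy_s+\overline V(1-y_s),\quad s,t\in[1,T]_{\mathbb Z},\ |s-t|=1,\tag{1e}$$

$$\sum_{t=1}^Tx_t\le Q.\tag{1f}$$

Constraints (1a)–(1c) make $u$ the start-up indicator of $y$. They also require every maximal online (offline) interval containing neither period $1$ nor period $T$ to have length at least $L$ (respectively $\ell$). Let $\mathcal D^\infty$ be the set obtained by dropping (1f), and let $\mathcal D'$ be the linear relaxation of $\mathcal D$.

**Definition 1.** A profit function
$$\varphi(x,y,u)=\sum_{t=1}^T(\alpha_tx_t+\beta_ty_t)-\overline U\sum_{t=2}^Tu_t$$
is *$\sigma$-bounded* if $|\alpha_t|,|\beta_t|\le1$ for all $t$ and $0\le\overline U\le\sigma$. For a compact set $\mathcal R\supseteq\mathcal D$, let $\operatorname{gap}_\sigma(\mathcal R)$ be the supremum of $\max_{\mathcal R}\varphi-\max_{\mathcal D}\varphi$ over all such functions.

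**Remark 1.** These functions arise from costs allowed by Pan et al. Take generation cost $2(x_t-\underline C)^+$, price $2+\alpha_t$, fixed cost $2\underline C-\beta_t>0$, and no shut-down cost. The resulting profit equals $\varphi$ on $\mathcal D$ and is at least $\varphi$ on $\mathcal D'$. Our lower bounds on the gap therefore apply to these costs.

A *cut family* $\mathcal F$ is a set of linear inequalities in $(x,y,u)$ that are valid for $\mathcal D$. It may depend on the generator, $T$, and $Q$, but not on $\varphi$. Let $P(\mathcal F)$ be its solution set. A procedure that selects cuts from $\mathcal F$ after seeing the prices can do no better than the whole family.

**Definition 2.** Let $\mathcal R_k$ be the set of points satisfying

- (A) every inequality valid for $\mathcal D^\infty$;
- (B) every inequality valid for $\mathcal D$ that involves no $u$ variable;
- (C) every inequality valid for $\mathcal D$ that involves at most $k$ of the $x$ variables and any number of $y$ and $u$ variables.

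Class (B) contains (1f), the semi-continuous inequalities, and every strengthening of them in the $x$ variables. For $k\ge1$, class (C) contains the look forward and look backward inequalities. Note that $\mathcal R_k\subseteq\mathcal D'$.

## 3. The Number of Facets

In Section 3.1, we construct a polytope with at least $K!$ facets from three integer loads of size $O(K)$. In Section 3.2, we identify it as a face of the FSUC polytope and of two projections.

### 3.1. Ranking Inequalities

Fix an integer $K\ge2$. For $i,j\in[1,K-1]_{\mathbb Z}$, $\mu,\nu\in\{0,1\}$, and $r\in\{-1,0,1\}$, define three *loads* and their *values*:

$$\begin{aligned}
n_1&=7K-3i-(4K+1)\mu, & g_1(n_1)&=3i^2+2i\mu,\\
n_2&=2j+(4K+1)\nu, & g_2(n_2)&=-2j^2-2j\nu,\\
n_3&=4K(r+1), & g_3(n_3)&=r^2.
\end{aligned}$$

Each load determines its parameters. Let $N_k\subseteq[0,8K]_{\mathbb Z}$ be the set of possible loads $n_k$. Write
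$$J=11K-n_1-n_2-n_3,\qquad g=g_1(n_1)+g_2(n_2)+g_3(n_3).$$
We interpret $J$ as the fuel left after the three loads are served.

**Lemma 1.** *Let $n_k\in N_k$ for $k=1,2,3$. Then $g\le3K^2$. If $r\ne\mu-\nu$, then $J\le-K$ or $J\ge2K$. If $r=\mu-\nu$, then $J=i+2(i-j)+r$, $|J|\le3K$, and*
$$J^2-g=6(i-j)^2+(i-j)(4\mu-6\nu)\ge0.$$

Let $e_n$ be the unit vector indexed by load $n$, and define
$$\Gamma_K=\operatorname{conv}\Big\{(e_{n_1},e_{n_2},e_{n_3},z):\ n_k\in N_k,\ z\in\{0,1\}^K,\ \sum_tz_t=J\Big\}.$$
Denote its coordinates by $\lambda_{k,n}$ and $z_t$.

**Proposition 1.** *For every permutation $\pi$ of $[1,K]_{\mathbb Z}$, the ranking inequality*
$$\sum_{t=1}^K(2\pi(t)-1)z_t\ \ge\ \sum_{k=1}^3\sum_{n\in N_k}g_k(n)\lambda_{k,n}\tag{2}$$
*defines a facet of $\Gamma_K$. These $K!$ facets are distinct.*

**Example 1.** Let $K=3$. The loads $(18,15,0)$, $(18,2,12)$, $(5,2,24)$, and $(2,4,24)$ leave $J=0,1,2,3$ and have values $g=0,1,4,9$. The inequality $z_1+3z_2+5z_3\ge g$ is tight at each of them when the first $J$ components of $z$ equal one.

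### 3.2. The FSUC Polytope and Its Projections

The projection of $\mathcal D$ onto $(y,u)$ is defined by (1a)–(1c) and the cardinality constraint $\sum_ty_t\le\lfloor Q/\underline C\rfloor$. Without the cardinality constraint, its convex hull has $O(T)$ facets (Rajan & Takriti 2005).

**Proposition 2.** *Suppose $K=\lfloor T/(L+\ell+25)\rfloor-3\ge2$. For some integer $Q$, both $\operatorname{conv}(\mathcal D)$ and its projection onto $(y,u)$ have at least $K!$ facets.*

The semi-continuous hull of Pan et al. has $O(2^T)$ facets. Enforcing all the remaining constraints gives the projection of $\operatorname{conv}(\mathcal D)$ onto $x$.

**Proposition 3.** *Suppose $V<\overline V$, $\overline C\ge\underline C+V$, and $\overline C>\overline V+(L-1)V$. For all sufficiently large $T$, there is an integer $Q$ for which the projection of $\operatorname{conv}(\mathcal D)$ onto $x$ has $2^{\Omega(T\log T)}$ facets.*

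The last condition says that the unit cannot reach full output within its minimum-up time. Generators G1, G2, and G4 of Pan et al. satisfy all three conditions. The case $L=\ell=1$ shows that adding ramping alone to the semi-continuous set can cause this growth.

**Proposition 4.** *For every integer $Q$, the polytope $\operatorname{conv}(\mathcal D)$ and each of its coordinate projections have $2^{O(T\log T)}$ facets, uniformly in $Q$.*

## 4. The Strength of Cut Families

A polytope with many facets may still have a good approximation with few. We rule this out in Section 4.1 and give matching upper bounds in Section 4.2. We use the convention $1/0=\infty$.

### 4.1. Lower Bound

The following proposition is our main result.

**Proposition 5.** *For every generator there are constants $\delta,\sigma_0>0$ and $\varepsilon_0\in(0,1/2)$ with the following property. Whenever $\sigma_0\le\sigma\le T$, there is an integer $Q$ such that, for every $\varepsilon\in[0,\varepsilon_0]$ and every cut family $\mathcal F$,*
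$$\operatorname{gap}_\sigma\big(\mathcal R_{\delta\sigma}\cap P(\mathcal F)\big)\le\varepsilon\sigma
\quad\Longrightarrow\quad
|\mathcal F|\ge\big(\min\{1/\varepsilon,\sigma^2\}\big)^{\delta\sigma}.$$

We construct many points of $\mathcal R_{\delta\sigma}$ that have a large gap and whose pairwise midpoints lie in $\operatorname{conv}(\mathcal D)$. A valid inequality can remove at most one of them. This is the hiding-set argument of Kaibel & Weltge (2015), applied to fractional points.

Let $w=\min\{V,\overline C-\underline C\}$. Let $M$ be the largest power of two with $(80w+2\underline C)M\le\sigma$, and set
$$B=8wM,\qquad m=\underline CM,\qquad Q=\underline C(T-6B)+11mw.$$
Then $10B+2m\le T$. We take $\sigma$ large enough that $M\ge8$ and $B/2\ge\max\{L,\ell\}$. Divide the horizon into consecutive intervals
$$\mathrm{On}_1,\mathrm{Var}_1,\mathrm{Off}_1,\ \mathrm{On}_2,\mathrm{Var}_2,\mathrm{Off}_2,\ \mathrm{On}_3,\mathrm{Var}_3,\mathrm{Off}_3,\ \mathrm{On}_4,$$
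where each of the first nine has length $B$. Let $\mathrm{On}$ and $\mathrm{Off}$ be the corresponding unions. The *free periods* are
$$F=\{9B+2,9B+4,\dots,9B+2m\}\subseteq\mathrm{On}_4.$$

Now choose a power of two $K$ with $8\le K\le M$; the instance does not depend on this choice. Put
$$d=m/K,\qquad b=B/(8K),\qquad U=dw=\underline Cb.$$

For loads $n_k\in N_k$ and $z\in[0,1]^F$, the *standard schedule* is online exactly in $\mathrm{On}$ and in the first $bn_k$ periods of each $\mathrm{Var}_k$. It has $x_t=\underline C+wz_t$ for $t\in F$ and $x_t=\underline Cy_t$ elsewhere. It belongs to $\mathcal D^\infty$, and its unused fuel is $w(dJ-\sum_tz_t)$. It therefore belongs to $\mathcal D$ exactly when $\sum_tz_t\le dJ$.

Let $p(z)$ be the expected standard schedule under the following independent choices:

- $i=j$ is uniform on $[1,K-1]_{\mathbb Z}$;
- $\mu=\nu$ is uniform on $\{0,1\}$;
- $r=-1,0,1$ with probabilities $1/8,3/4,1/8$.

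A *ranking* is a map $\pi:F\to[1,K]_{\mathbb Z}$ that takes each value $d$ times. Define
$$z^\pi_t=\frac{K-\pi(t)}{K-1}=\Pr\{i\ge\pi(t)\},\qquad p^\pi=p(z^\pi).$$
Two rankings are *far apart* if they differ by at least three in at least $m/2$ periods.

**Lemma 2.** *For every ranking $\pi$, some $\sigma$-bounded profit function satisfies*
$$\varphi(p^\pi)\ge\max_{\mathcal D}\varphi+\frac{B}{2400K^2}.$$

**Lemma 3.** *Every $p^\pi$ belongs to $\mathcal R_{m/2}$. If $\pi$ and $\pi'$ are far apart, then $(p^\pi+p^{\pi'})/2\in\operatorname{conv}(\mathcal D)$.*

**Remark 2.** The point $p(z)$ fixes the distribution of each load but not their joint distribution. Lemma 3 exploits joint distributions whose total loads are incomparable in convex order. That three marginals need not admit a least sum in convex order is known from risk aggregation (Bernard et al. 2014).

### 4.2. Matching Upper Bounds

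A standard net argument gives the first upper bound.

**Proposition 6.** *For every $Q$ and every $\varepsilon\in(0,1/2]$, some cut family with $(1/\varepsilon)^{O(T)}$ members satisfies $\operatorname{gap}_T(\mathcal D'\cap P(\mathcal F))\le\varepsilon T$.*

The second concerns Lagrangian relaxation of the fuel constraint. It also shows that a gap of order $T$ requires a start-up cost of order $T$.

**Proposition 7.** *Let $\mathcal L$ be the set of points of $\operatorname{conv}(\mathcal D^\infty)$ satisfying (1f). Then $\operatorname{gap}_\sigma(\mathcal L)=O(1+\sigma)$, uniformly in $T$ and $Q$.*

**Corollary 1.** *Fix a generator, and let $\delta,\sigma_0,\varepsilon_0$ be as in Proposition 5.*

*(i) Let $N(T,\varepsilon)$ be the maximum, over integer $Q$, of the least size of a cut family with $\operatorname{gap}_T(\mathcal D'\cap P(\mathcal F))\le\varepsilon T$. For $T\ge\sigma_0$ and $0\le\varepsilon\le\varepsilon_0$,*
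$$\log N(T,\varepsilon)=\Theta\big(T\log\min\{T,1/\varepsilon\}\big).$$
*The same holds with $\mathcal R_{\delta T}$ in place of $\mathcal D'$.*

*(ii) For $\sigma_0\le\sigma\le T$, the worst-case values over $Q$ of $\operatorname{gap}_\sigma(\mathcal L)$ and $\operatorname{gap}_\sigma(\mathcal R_{\delta\sigma})$ are both $\Theta(\sigma)$.*

In particular, take $\sigma=T$. Adding classes (B) and (C) with $k=\delta T$, together with any $2^{O(T)}$ further cuts, improves the worst-case Lagrangian gap by at most a constant factor.

## 5. Conclusions

For every fixed generator with integer data, a suitable fuel limit produces $2^{\Theta(T\log T)}$ facets. Consequently, no finite list of families, each indexed by a bounded number of subsets of the horizon, describes the FSUC polytope for all $T$ and $Q$. When start-up costs may be of order $T$, such families also leave a worst-case gap of order $T$.

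Several questions remain. First, Proposition 3 does not cover generators that reach full output within their minimum-up time. Second, Proposition 4 uses the integrality of $Q$, and we do not know whether it holds uniformly for all real $Q$. Third, the ranking inequalities (2) can be separated by sorting, so it would be worthwhile to seek versions that are effective on short horizons.

## Appendix A: Mathematical Proofs

We use two elementary facts. A face of a face is a face, so we may successively impose equality in inequalities that are valid for the points that remain. Also, a polytope has at least as many facets as any of its faces.

### A.1. Proof of Lemma 1

We have $g\le3(K-1)^2+2(K-1)+1\le3K^2$. Substitution gives
$$J=(3i+\mu-2j-\nu)+4K(\mu-\nu-r).$$
The first bracket lies in $[4-2K,3K-4]$, which proves all the assertions about $J$.

If $r=\mu-\nu$, put $s=i-j$. Then
$$J^2=i^2+4is+2ir+4s^2+4sr+r^2,\qquad g=i^2+4is+2ir-2s^2+2s\nu+r^2.$$
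Their difference is $6s^2+s(4\mu-6\nu)$. It is nonnegative because $s$ is an integer and $|4\mu-6\nu|\le6$. □

### A.2. Proof of Proposition 1

At a vertex of $\Gamma_K$ we have $0\le J\le K$, so Lemma 1 gives $r=\mu-\nu$ and $g\le J^2$. The left side of (2) is a sum of $J$ distinct positive odd numbers. It is at least $J^2$, with equality exactly when $z$ is the indicator of $\{t:\pi(t)\le J\}$. Thus (2) is valid.

With this choice of $z$, the following vertices are tight:

- (a) $i=j$ and arbitrary $\mu,\nu$, for which $J=i+\mu-\nu$;
- (b) $i=j+1$, $\mu=0$, and $\nu=1$, for which $J=i+1$.

Every $J\in[0,K]_{\mathbb Z}$ occurs in (a), so the face determines $\pi$. The face is proper, because a vertex with $J=1$ and $z_{\pi^{-1}(2)}=1$ is not tight.

Consider an affine equation that holds on the face. On vertices, we can write it as
$$\sum_ta_tz_t=h_1(i,\mu)+h_2(j,\nu)+h_3(r).$$
Let $\Phi(J)=\sum_{\pi(t)\le J}a_t$. For fixed $i$, add the equations from (a) with $\mu\ne\nu$ and subtract those with $\mu=\nu$. This gives
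$$\Phi(i+1)-2\Phi(i)+\Phi(i-1)=h_3(1)-2h_3(0)+h_3(-1).$$
The right side does not depend on $i$, so $\Phi(J)=\gamma J^2+\gamma'J$ for some $\gamma,\gamma'$.

Subtract $\gamma$ times the equality form of (2) and $\gamma'$ times the equation $\sum_tz_t=J$. Now $a=0$, and $h_3$ is affine in $r$. By using $r=\mu-\nu$ and moving a constant into $h_1$, we may assume $h_3=0$.

The vertices in (a) then give $h_1(i,\mu)=-h_2(i,\nu)=c_i$, independently of $\mu$ and $\nu$. Those in (b) give $c_i=c_{i-1}$. The remaining equation therefore holds on all of $\Gamma_K$. Hence every equation of the face is a multiple of (2) plus an equation of $\Gamma_K$, and the face is a facet. □

### A.3. Proof of Proposition 2

Place $K+3$ consecutive *slots* at the start of the horizon. A slot of capacity $n$ consists of $L$ periods fixed online, $n$ variable periods, and $\ell$ periods fixed offline. Use three slots of capacity $8K$ and $K$ slots of capacity one. They occupy $(K+3)(L+\ell)+25K\le T$ periods. Fix all later periods offline, and set $u_t=0$ in the variable periods. These conditions define a face of the projection onto $(y,u)$.

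On this face, the online variable periods of each slot form a prefix. Call its length the *state* of the slot. Every combination of states satisfies (1a)–(1c).

The vectors representing the states of a slot are affinely independent. The indicator of each state is therefore an affine function, and it is nonnegative on the face. Setting indicators to zero restricts the three large slots to states in $N_1$, $N_2$, and $N_3$.

Finally, take $Q=\underline C((K+3)L+11K)$ and make the cardinality constraint tight. This requires the states to sum to $11K$. The resulting face is affinely isomorphic to $\Gamma_K$, with $z$ recording the states of the small slots. Proposition 1 gives at least $K!$ facets.

The face $x=\underline Cy$ of $\operatorname{conv}(\mathcal D)$ is affinely isomorphic to the projection onto $(y,u)$. The bound therefore holds for $\operatorname{conv}(\mathcal D)$ as well. □

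### A.4. Proof of Proposition 3

We construct slots using inequalities in $x$ only. Let $\rho=\lceil(\overline C-\overline V)/V\rceil\ge L$ and $h=\rho+\ell$. Then
$$\overline C-V\le\overline V+(\rho-1)V<\overline C.\tag{3}$$

*Sites.* Consider the inequality
$$x_t\le\overline V+\frac{\overline C-\overline V}{\overline C-V}\,x_{t-1}.\tag{4}$$
If $x_{t-1}=0$, then $x_t\le\overline V$. Otherwise, $x_t\le\min\{x_{t-1}+V,\overline C\}$. The slope in (4) lies strictly between zero and one. Thus (4) is valid, and it is tight only when $(x_{t-1},x_t)$ is $(0,\overline V)$ or $(\overline C-V,\overline C)$. A period where we impose equality is a *site*, called *low* or *high* in these two cases.

A high site $t$ cannot be followed by a low site $t+h$. By (3), the unit must stay online through period $t+\rho$. This leaves at most $\ell-1$ offline periods before the start-up at $t+h$.

*Slots.* A slot of capacity $n$ starts with $\ell$ periods fixed at zero output. The next period is the first of $n+2$ sites spaced $h$ apart. The slot ends $\rho$ periods after the last site, whose output is fixed at $\overline C$.

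Place three slots of capacity $8K$ and $K$ slots of capacity one consecutively, with $K=\Theta(T)$. Leave at least one later period, and fix all later periods at zero. In each slot, the first site is low, the last is high, and the high sites form a suffix. The *state* is the number of high sites among the $n$ inner sites.

Between consecutive sites $t$ and $t+h$, the following upper bounds on $x_{t+k}$ hold for $1\le k\le h-2$.

| Sites | Upper bound |
|---|---|
| high, high | $\overline C$ |
| low, high | $\min\{\overline V+kV,\overline C\}$ |
| low, low | $\overline V+V\min\{k,\rho-1-k\}$ if $k<\rho$, and $0$ otherwise |

The last row uses the $\ell$ offline periods required before a low site. After the last site $t$ of a slot, we also have $x_{t+k}\le\overline V+(\rho-k)V$ for $1\le k\le\rho$.

Attaining all these bounds gives a schedule in $\mathcal D^\infty$ for every combination of states. Indeed, (3) and $\overline C-V\ge\underline C$ ensure (1d) and (1e). Online intervals have length at least $\rho\ge L$, and interior offline intervals have length $\ell$.

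The indicator that site $t$ is high equals $x_{t-1}/(\overline C-V)$. The three possible indicator pairs $(0,0)$, $(0,1)$, and $(1,1)$ are affinely independent. For each $k$, the table is therefore a single linear inequality that is valid on the current face. Impose equality in all these inequalities and in the bounds after each last site.

Each state now determines the output in its slot, and the resulting vectors are affinely independent. Raising a state by one replaces a low–low segment of $h$ periods by a high–high segment. This adds a fixed integer amount of fuel
$$\Delta\ge(h\overline C-V)-(h-1)\overline C>0.$$

Let $Q_0$ be the fuel used when every state is zero, and take $Q=Q_0+11K\Delta$. Restrict the states and make (1f) tight as in A.3. This gives a face affinely isomorphic to $\Gamma_K$, so there are at least $K!=2^{\Omega(T\log T)}$ facets. □

### A.5. Proof of Proposition 4

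Consider a vertex of $\operatorname{conv}(\mathcal D)$. Divide its online periods into maximal intervals within which consecutive outputs differ by exactly $V$. The outputs in one interval have a common fractional part.

If that part is nonzero, the interval can be shifted slightly in either direction without violating (1d) or (1e). Two such intervals could be shifted in opposite directions with total output unchanged, which is impossible at a vertex. If there is exactly one such interval $I$, then (1f) is tight, so $|I|x$ is integral.

Thus every vertex becomes integral after multiplication by some integer in $[1,T]_{\mathbb Z}$. The same holds for the vertices of any coordinate projection.

We now use Bárány's volume argument (see Ziegler 2000). Let $P$ be one of these polytopes, of dimension $n<3T$. After deleting dependent coordinates, $P$ is full dimensional in $[0,\overline C]^n$. Triangulate it without new vertices.

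By the determinant formula, each simplex has volume at least $1/(n!\,T^{n+1})$. Every facet of $P$ contains a facet of a simplex. Hence $P$ has at most $(n+1)!\,\overline C^{\,n}T^{n+1}=2^{O(T\log T)}$ facets. □

### A.6. Proof of Lemma 2

*Step 1: An inequality for real loads.* Define
$$G_k(n)=\max_{n'\in N_k}\{g_k(n')-4K|n-n'|\}.$$
This function is $4K$-Lipschitz and is at least $g_k$ on $N_k$. We claim that, for real $n_1,n_2,n_3$ and $S\in[0,K]$,
$$\sum_kG_k(n_k)\le S^2+4K\Big|11K-\sum_kn_k-S\Big|.\tag{5}$$

By the triangle inequality, it suffices to prove $g\le S^2+4K|J-S|$ for loads in $N_1\times N_2\times N_3$. We apply Lemma 1. If $r\ne\mu-\nu$, then $|J-S|\ge K$ and $g\le3K^2$. Otherwise,
$$g\le J^2\le S^2+|J+S|\,|J-S|\le S^2+4K|J-S|.$$
This proves (5).

*Step 2: Deviations from a standard schedule.* For any $(x,y,u)\in\mathcal D$, define the affine quantities
$$E=\sum_{t\in\mathrm{On}}(1-y_t)+\sum_{t\in\mathrm{Off}}y_t,\qquad \Lambda_1=4E+B\Big(\sum_tu_t-3\Big),$$
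$$\Lambda_2=Q-\sum_tx_t+\sum_{t\notin F}(x_t-\underline Cy_t),$$
$$n_k=\frac1b\sum_{t\in\mathrm{Var}_k}y_t,\qquad z_t=\frac{x_t-\underline Cy_t}{w}\quad(t\in F).$$
Let $\chi=0$ if $y$ is nonincreasing on each $\mathrm{Var}_k$, and $\chi=1$ otherwise. Then
$$\Lambda_1\ge\max\{E,B\chi\}.\tag{6}$$

To see this, first suppose $E\ge B$. Then $\Lambda_1\ge4E-3B\ge E\ge B$. If instead $E<B$, each $\mathrm{On}_k$ contains an online period and each $\mathrm{Off}_k$ contains an offline period. There is then a start-up in each of the three sets $\mathrm{Off}_k\cup\mathrm{On}_{k+1}$, and a fourth start-up if $\chi=1$. This proves (6).

For $t\in F$, constraints (1d) and (1e) and the assumption $\overline V<\underline C+V$ give
$$0\le wz_t\le w+x_{t-1}-\underline Cy_{t-1}.$$
Put $\tilde z_t=\min\{z_t,1\}$ and $S=\sum_t\tilde z_t/d\in[0,K]$. Since $t-1\notin F$ for $t\in F$, we have $w\sum_t(z_t-\tilde z_t)\le\Lambda_2$. The definition of $Q$ gives
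$$\Lambda_2=U\Big(11K-\sum_kn_k\Big)-w\sum_tz_t+\underline C\Big(\sum_{t\in\mathrm{On}}(1-y_t)-\sum_{t\in\mathrm{Off}}y_t\Big).$$
Consequently,
$$U\Big|11K-\sum_kn_k-S\Big|\le2\Lambda_2+\underline CE.\tag{7}$$

Let $S_j=\sum_{\pi(t)\le j}\tilde z_t/d$, so that $S_j\le j$. Then
$$S^2=\sum_{j=1}^K(S_j-S_{j-1})(S_j+S_{j-1})\le\frac1d\sum_{t\in F}(2\pi(t)-1)z_t.\tag{8}$$

*Step 3: A valid inequality.* Let $y_{k,s}$ be the status in the $s$th period of $\mathrm{Var}_k$, and define
$$\widehat G_k(y)=G_k(0)+\sum_{s=1}^B\big[G_k(s/b)-G_k((s-1)/b)\big]y_{k,s}.$$
Its coefficients have absolute value at most $4K/b=32K^2/B$. It equals $G_k(n_k)$ when the online periods of $\mathrm{Var}_k$ form a prefix. Moving the online periods to the front changes at most $B$ entries, so
$$\sum_k\widehat G_k(y)\le\sum_kG_k(n_k)+96K^2\chi.\tag{9}$$

Define the affine function
$$\Psi=\frac1d\sum_{t\in F}(2\pi(t)-1)z_t-\sum_k\widehat G_k(y)+\frac{8K}{U}\Lambda_2+\frac{128K^2}{B}\Lambda_1.$$
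Since $4K\underline C/U=32K^2/B$, inequalities (5) and (7)–(9), followed by (6), give
$$\Psi\ge-\frac{32K^2}{B}E-96K^2\chi+\frac{128K^2}{B}\Lambda_1\ge0\quad\text{on }\mathcal D.$$

*Step 4: Evaluation at $p^\pi$.* Under the distribution defining $p^\pi$, we have $\mathbb E[J]=\mathbb E[i]=\sum_tz_t^\pi/d$. Thus $\Lambda_1=\Lambda_2=0$ at $p^\pi$. The first term of $\Psi$ equals $\mathbb E[i^2]$, whereas
$$\sum_k\widehat G_k\ge\mathbb E[g]=\mathbb E[i^2]+\tfrac14.$$
Hence $\Psi(p^\pi)\le-1/4$.

Every $x$ or $y$ coefficient of $\Psi$ has absolute value at most $576K^2/B$, and every $u$ coefficient equals $128K^2$. The linear part of $-B\Psi/(600K^2)$ is therefore $\sigma$-bounded, and it has the required gap. □

### A.7. Proof of Lemma 3

For $j\in[1,K]_{\mathbb Z}$, put $v_j=(K-j)/(K-1)$ and $A_j=\sum_t(z^\pi_t-v_j)^+$. The value $A_j$ is the same for every ranking.

**Claim.** *Let $W\subseteq F$ satisfy $|W|\ge m/4$ and $\pi(t)\le K-2$ for all $t\in W$. Suppose $z\in[0,1]^F$ satisfies, for every $j\in[1,K]_{\mathbb Z}$,*
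$$\sum_t(z_t-v_j)^+\le A_j-\frac{|\{t\in W:\pi(t)\in\{j-2,j-1\}\}|}{2(K-1)}.\tag{10}$$
*Then $p(z)\in\operatorname{conv}(\mathcal D)$.*

*Proof of the claim.* The numbers $|\{t\in W:\pi(t)=i-1\}|/d$, for $i\in[1,K-1]_{\mathbb Z}$, lie in $[0,1]$ and sum to at least $K/4$. Scale them down to numbers $\theta_i$ with sum $(K-1)/4$. Put $\theta_0=\theta_K=0$.

We choose a new joint distribution of the loads. The first two loads share a uniform index $i$. Given $i$, the pairs $(\mu,\nu)=(1,0),(0,1)$ each have probability $\theta_i/2$, and the other two pairs each have probability $(1-\theta_i)/2$. Set $r=\mu-\nu$. Each load has the same marginal distribution as in the definition of $p(z)$, and now $J=i+r\in[0,K]$.

For integers $j\in[0,K]$,
$$\mathbb E\min\{j,J\}=\mathbb E\min\{j,i\}-\frac{\theta_j}{2(K-1)}.$$
Both expectations are affine in their first argument between consecutive integers. Let $I\subseteq F$, and choose $j\in[1,K]_{\mathbb Z}$ with $j-1\le|I|/d\le j$. Since $\mathbb E\min\{|I|,di\}=|I|v_j+A_j$, we obtain from (10) that
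$$\begin{aligned}
\mathbb E\min\{|I|,dJ\}&\ge|I|v_j+A_j-\frac{d(\theta_{j-1}+\theta_j)}{2(K-1)}\\
&\ge|I|v_j+\sum_t(z_t-v_j)^+\ \ge\ \sum_{t\in I}z_t.
\end{aligned}\tag{11}$$

Build a network with a node for each $t\in F$ and each outcome $\omega$ of positive probability. Use capacity $z_t$ from the source to $t$, capacity $\Pr(\omega)$ from $t$ to $\omega$, and capacity $\Pr(\omega)\,dJ(\omega)$ from $\omega$ to the sink. The least capacity of a cut whose source side meets $F$ in $I$ is
$$\sum_{t\notin I}z_t+\mathbb E\min\{|I|,dJ\}.$$
By (11) and the max-flow min-cut theorem, some flow saturates every source arc.

Dividing the flows into $\omega$ by $\Pr(\omega)$ gives vectors $Z(\omega)\in[0,1]^F$ with $\mathbb E[Z]=z$ and $\sum_tZ_t(\omega)\le dJ(\omega)$. The corresponding standard schedules belong to $\mathcal D$. Their expectation depends only on the three marginals and $\mathbb E[Z]$, so it equals $p(z)$. This proves the claim.

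*Midpoints.* Suppose $\pi$ and $\pi'$ are far apart. After exchanging them if necessary, the set $W=\{t:\pi'(t)\ge\pi(t)+3\}$ has at least $m/4$ elements. Let $z=(z^\pi+z^{\pi'})/2$. By convexity,
$$(z_t-v_j)^+\le\tfrac12(z_t^\pi-v_j)^++\tfrac12(z_t^{\pi'}-v_j)^+.$$
If $t\in W$ and $\pi(t)\in\{j-2,j-1\}$, then $\pi(t)<j<\pi'(t)$. In that case, the inequality has slack at least $1/(2(K-1))$. Summing over $t$ gives (10), so $(p^\pi+p^{\pi'})/2=p(z)\in\operatorname{conv}(\mathcal D)$.

*Class (A).* The point $p^\pi$ is an average of schedules in $\mathcal D^\infty$.

*Class (B).* Choose $i=j$ and $\mu=\nu$ uniformly, set $r=0$, and let $z$ be the indicator of $\{t:\pi(t)\le i\}$. The resulting standard schedule is in $\mathcal D$, and within $\mathrm{Var}_3$ it is online in exactly the first half.

With probability $1/8$, move this operation to the second half of $\mathrm{Var}_3$ and update $u$. Fuel use is unchanged, and the schedule remains feasible because $B/2\ge\max\{L,\ell\}$. The expected schedule agrees with $p^\pi$ in $x$ and $y$. Hence $p^\pi$ satisfies class (B).

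*Class (C).* Consider a valid inequality involving at most $m/2$ generation variables. Let $W$ consist of the free periods $t$ for which $x_t$ does not appear and $\pi(t)\le K-2$. Since $K\ge8$, we have $|W|\ge m/2-2d\ge m/4$.

Set $z=0$ on $W$ and $z=z^\pi$ elsewhere. For each period counted in (10), this reduces $(z_t-v_j)^+$ by at least $1/(K-1)$. By the claim, $p(z)\in\operatorname{conv}(\mathcal D)$. The inequality takes the same value at $p(z)$ and $p^\pi$, so $p^\pi$ satisfies it. □

### A.8. Proof of Proposition 5

There are $m!/(d!)^K\ge(K/e)^m$ rankings. A ranking that is not far apart from a given one differs from it by at most two on some set of $m/2$ periods. There are at most $2^m5^{m/2}K^{m/2}$ such rankings. Since $20e^2<148$, greedy selection gives at least $(K/148)^{m/2}$ rankings that are pairwise far apart.

By Lemma 3, a valid inequality cuts off at most one of the corresponding points. Lemmas 2 and 3 therefore give
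$$|\mathcal F|<(K/148)^{m/2}\quad\Longrightarrow\quad\operatorname{gap}_\sigma\big(\mathcal R_{m/2}\cap P(\mathcal F)\big)\ge\frac{B}{2400K^2}.\tag{12}$$

Set
$$c=\frac1{160w+4\underline C},\qquad\kappa=\min\Big\{c,\sqrt{c/300}\Big\},\qquad\delta=\frac c8,\qquad\varepsilon_0=\Big(\frac{\kappa}{296}\Big)^4.$$
Then $m\ge M>c\sigma$ and $B>8c\sigma$. Choose $\sigma_0$ large enough for the construction and so that $\sigma_0^{-2}\le\varepsilon_0$.

First let $\sigma^{-2}\le\varepsilon\le\varepsilon_0$. Take $K$ to be the largest power of two not exceeding $\kappa/\sqrt\varepsilon$. Then
$$148\,\varepsilon^{-1/4}\le K\le M,\qquad\frac{B}{2400K^2}>\frac{c\sigma\varepsilon}{300\kappa^2}\ge\varepsilon\sigma.$$
Because $\mathcal R_{m/2}\subseteq\mathcal R_{\delta\sigma}$, statement (12) shows that a gap of at most $\varepsilon\sigma$ requires
$$|\mathcal F|\ge(1/\varepsilon)^{m/8}\ge(1/\varepsilon)^{\delta\sigma}.$$
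For $\varepsilon<\sigma^{-2}$, apply this result with $\sigma^{-2}$ in place of $\varepsilon$. □

### A.9. Proof of Proposition 6

Let $n=\lceil2(\overline C+2)/\varepsilon\rceil$. For every $T$-bounded function $\varphi'$ whose coefficients are multiples of $1/n$, include the cut $\varphi'\le\max_{\mathcal D}\varphi'$. There are $(2n+1)^{2T}(nT+1)=(1/\varepsilon)^{O(T)}$ such cuts.

Rounding the coefficients of any $T$-bounded $\varphi$ gives one of these functions, with $|\varphi-\varphi'|\le(\overline C+2)T/n\le\varepsilon T/2$ on $\mathcal D'$. The gap for $\varphi$ is thus at most $\varepsilon T$. □

### A.10. Proof of Proposition 7

Fix a $\sigma$-bounded $\varphi$, and let $Z=\max_{\mathcal L}\varphi$. For $\eta\ge0$, write $\varphi_\eta=\varphi-\eta\sum_tx_t$ and $Z_\eta=\max_{\mathcal D^\infty}\varphi_\eta$. By linear programming duality, $Z=Z_\eta+\eta Q$ for some $\eta\ge0$. An optimal point of $\mathcal L$ is a convex combination of maximizers of $\varphi_\eta$, and it uses fuel $Q$ if $\eta>0$.

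Some maximizer $s\in\mathcal D^\infty$ therefore uses at most $Q$. If $\eta=0$, the gap is zero. Otherwise, some maximizer $s'$ uses at least $Q>0$. Since $\varphi\le2\sum_tx_t$ on $\mathcal D^\infty$ and $\varphi_\eta(s')\ge\varphi_\eta(0)=0$, we have $\eta\le2$.

For $0<\tau<T$, follow $s$ through period $\tau$ and $s'$ afterwards. Repair this schedule in three steps:

1. Turn the unit off in periods $\tau+1,\dots,\min\{\tau+\ell,T\}$.
2. Delete any online interval adjacent to these periods that is shorter than $L$.
3. Cap the output at distance $k\ge1$ from the periods in step 1 at $\overline V+(k-1)V$, and update $u$.

The result $s_\tau$ belongs to $\mathcal D^\infty$, and the repair changes $O(1)$ coordinates. Define $s'_\tau$ by exchanging the roles of $s$ and $s'$. Before repair, the two schedules sum to $s+s'$. Hence
$$\varphi_\eta(s_\tau)+\varphi_\eta(s'_\tau)\ge2Z_\eta-O(1+\sigma).$$
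Since $\varphi_\eta(s'_\tau)\le Z_\eta$, it follows that $\varphi_\eta(s_\tau)\ge Z_\eta-O(1+\sigma)$.

Put $s_0=s'$ and $s_T=s$. The fuel used by $s_\tau$ moves from at least $Q$ to at most $Q$ in steps of size $O(1)$. Some $s_\tau$ therefore uses between $Q-O(1)$ and $Q$. This schedule belongs to $\mathcal D$ and has profit at least $Z-O(1+\sigma)$. □

### A.11. Proof of Corollary 1

For (i), the lower bound is Proposition 5 with $\sigma=T$. For the upper bound, take the smaller of the family in Proposition 6 and a complete description of $\operatorname{conv}(\mathcal D)$, whose size is bounded by Proposition 4. Since $\mathcal R_{\delta T}\subseteq\mathcal D'$, both bounds hold for either relaxation.

For (ii), note that $\mathcal R_{\delta\sigma}\subseteq\mathcal L$. Proposition 7 gives the upper bound. Proposition 5 with $\mathcal F=\emptyset$ and $\varepsilon=\varepsilon_0$ gives the lower bound. □
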